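# Which monotone SI and SIR rules admit efficient exact message passing on trees?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For models with unidirectional dynamics, dynamic message-passing equations give exact marginals on trees at a cost polynomial in the duration of the process. For a general update rule, the cost remains exponential in the node degree. We determine when this can be avoided in discrete-time SI and SIR models where a node with $n$ infected neighbors escapes infection with probability $f(n)$. The rule $f$ is fixed, non-increasing, rational and efficiently computable, and the input is a tree with independent random initial states. Under the exponential time hypothesis, the classification is complete. Without recovery, exact marginals are computable in polynomial time if and only if $f$ is eventually geometric. With recovery, only the pairwise rule $f(n)\propto q^n$ is tractable and every other rule is #P-hard, outside one regime. In that regime, infectiousness lasts one step and a single neighbor never transmits, and the tractable rules are those that obey a linear recurrence. We also prove unconditional lower bounds on the number of products of dynamic variables in an exact node update.

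## I. INTRODUCTION

Epidemics, adoption cascades and magnetic avalanches are commonly modeled by stochastic rules under which a node never returns to a state it has left. On a tree, the dynamic cavity method describes any local dynamics exactly, but its variables are whole trajectories, whose number grows exponentially with time [2,3]. Tractable equations were found for the susceptible-infected-recovered (SIR) model [4], the zero-temperature random field Ising model (RFIM) [5], and threshold models [6,7]. Lokhov, Mézard and Zdeborová [1] gave a common derivation of such dynamic message-passing (DMP) equations, valid on single instances, and identified unidirectionality as the reason for their solvability.

Unidirectionality controls the dependence on time. The dependence on degree is a separate matter, and it is decisive in networks with hubs. The pairwise models of [1] have updates that factorize over neighbors, and sharp thresholds can be treated by convolution [6]. Social contagion, however, is often described by other nonlinear responses to the number of active neighbors [8,9], for which direct evaluation is exponential in the degree. Polynomial dependence on the degree has been obtained for fully asymmetric interactions [10], and for matrix-product messages truncated to a fixed bond dimension [11]. These results do not decide which nonlinear rules have an efficient exact solution on a tree.

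The known hardness results have other sources. Those for SIR marginals [12] and for randomly updated bootstrap percolation [13] use graphs with loops. Goles et al. [14] give efficient algorithms for decision problems about unidirectional ("freezing") networks of bounded degree and treewidth. They also observe that a star can encode satisfiability when its rule is supplied as a circuit. To our knowledge, the classification of fixed contagion rules on trees has not been considered.

In this paper we give that classification for SI and SIR models whose infection probability is a monotone function of the number of infected neighbors. Its negative half rests on standard complexity assumptions. It shows that unidirectionality alone does not make a model solvable when degrees are unbounded. For example, the zero-temperature RFIM with uniform couplings is solvable. Exact marginals on trees become #P-hard if its sharp threshold is replaced by a logistic curve, or if a threshold of at least two is combined with a recovery probability strictly between zero and one.

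Section II introduces the models and their cavity equations, and Sec. III states the classification. Sections IV and V treat two and three states. The proofs are in the Appendices.

## II. DYNAMIC CAVITY EQUATIONS FOR COUNTING RULES

Consider a tree with $N$ nodes. Initially, node $i$ is in state $I$ with probability $P_I^i(0)$ and otherwise in state $S$, independently of the other nodes. All nodes are updated in parallel:

$$
S(i)\xrightarrow{\,1-f(n)\,}I(i),\qquad I(i)\xrightarrow{\,\mu\,}R(i),
\tag{1}
$$

where $n$ is the current number of neighbors of $i$ in state $I$. We call $f$ a *counting rule*.

Throughout, $\mu\in[0,1]$ is rational. The rule $f$ is non-increasing, takes rational values in $[0,1]$, has $f(0)>0$, and can be evaluated in time polynomial in $n$. We use the convention $0^0=1$.

In the cavity dynamics $D_j$, node $j$ is held in state $S$. Let $P_S^{i\to j}(t)$ be the probability that $i$ is susceptible at time $t$ in $D_j$, and put $P_S^{i\to j}(-1)=1$. The message at horizon $t$ is the law of the infection time truncated at $t$:

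$$
m^{i\to j}(\tau)=P_S^{i\to j}(\tau-1)-P_S^{i\to j}(\tau)\quad(0\le\tau<t),\qquad m^{i\to j}(t)=P_S^{i\to j}(t-1).
$$

While $i$ is susceptible, its branches evolve independently, as in $D_i$. The cavity equations of [1] therefore reduce to

$$
P_S^{i\to j}(t)=P_S^i(0)\,Z_t\big(\{m^{k\to i}\}_{k\in\partial i\setminus j}\big),\qquad
P_S^{i}(t)=P_S^i(0)\,Z_t\big(\{m^{k\to i}\}_{k\in\partial i}\big).
\tag{2}
$$

The *node update* is

$$
Z_t(m_1,\dots,m_d)=\sum_{\tau_1,\dots,\tau_d=0}^{t}W_t(\tau)\prod_{k=1}^d m_k(\tau_k),
\tag{3}
$$

with kernel

$$
W_t(\tau)=\mathbb E\prod_{s=0}^{t-1}f\big(\#\{k:\tau_k\le s<\tau_k+\eta_k\}\big).
\tag{4}
$$

Here the infectious periods $\eta_k$ are independent, with $\Pr(\eta_k>s)=(1-\mu)^s$. The other marginals follow from $P_R^i(t+1)=P_R^i(t)+\mu P_I^i(t)$ and normalization.

We denote by $\mathrm{Marg}(f,\mu)$ the problem of computing all $P_S^i(t)$, $t\le T$, exactly. Its input is the tree, the rational initial probabilities, and $T$ in unary. All probabilities in (2) have a common denominator of polynomial length, so for the algorithms below it suffices to count arithmetic operations.

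The dynamic variables of [1] are weighted sums of messages, and the node updates are sums of products of these variables. We therefore also consider the least number $\mathcal R(d,t)$ of terms in an identity

$$
Z_t(m_1,\dots,m_d)=\sum_{a=1}^{\mathcal R}\ \prod_{k=1}^d\theta_a^k(m_k),
\tag{5}
$$

where the $\theta_a^k$ are arbitrary linear forms. This is the tensor rank of $W_t$.

## III. CLASSIFICATION OF COUNTING RULES

Define $r_j=f(j)/f(j-1)$ for $j\ge1$, with $r_j=0$ if $f(j-1)=0$. This is the factor by which a $j$-th infected neighbor reduces the escape probability. An integer $n\ge1$ is a *kink* if $r_{n+1}\ne r_n$. We write $\kappa(d)$ for the number of kinks smaller than $d$.

Three nested classes of rules will appear:

- $f$ is *geometric* if it has no kink, that is, $f(n)=f(0)q^n$. These are the pairwise rules.
- $f$ is *eventually geometric* if it has finitely many kinks.
- $f$ is *linearly recurrent* if there is a nonzero rational polynomial $\chi(x)=\sum_j\chi_jx^j$ such that $\sum_j\chi_jf(n+j)=0$ for all $n\ge0$.

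We abbreviate the exponential time hypothesis [17] as ETH. Hardness refers to Turing reductions.

**Theorem 1.** *Let $f$ and $\mu$ be as in Sec. II.*

*(a) Suppose $\mu=0$. If $f$ is eventually geometric, $\mathrm{Marg}(f,\mu)$ is solvable in polynomial time. Otherwise it is not, assuming ETH. It is #P-hard if $\kappa(d)\ge d^{\delta}$ for some $\delta>0$ and all large $d$.*

*(b) Suppose $0<\mu<1$, or $\mu=1$ and $f(1)<1$. If $f$ is geometric, the problem is solvable in polynomial time. Otherwise it is #P-hard.*

*(c) Suppose $\mu=1$ and $f(1)=1$. If $f$ is linearly recurrent, the problem is solvable in polynomial time. Otherwise it is solvable in quasi-polynomial time but, assuming ETH, not in polynomial time.*

*The lower bounds hold on trees in which all nodes but one have degree bounded by a constant depending on $f$, with the initial probabilities written in unary.*

The table gives examples. All parameters are rational, with $0<q<1$, $c>0$ and $a>1$. An entry P means polynomial time.

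| Rule | $f(n)$ | $\mu=0$ | $0<\mu<1$ | $\mu=1$ |
|---|---|---|---|---|
| Pairwise | $q^n$ | P | P | P |
| Threshold $\Theta\ge2$ | $1$ if $n<\Theta$, else $q$ | P | #P-hard | P |
| Two simultaneous transmissions | $q^n+n(1-q)q^{n-1}$ | #P-hard | #P-hard | P |
| Logistic | $1/(1+ca^n)$ | #P-hard | #P-hard | #P-hard |

We use three published results.

1. Computing the permanent of a $0$–$1$ matrix, and hence counting perfect matchings, is #P-hard [15].
2. Under ETH, matchings with $\ell$ edges in a graph on $\nu$ vertices cannot be counted in time $h(\ell)\,\nu^{o(\ell/\log\ell)}$ for any computable $h$ [16, Theorem 1.2].
3. Under ETH, the sparsification lemma [17] gives constants $\varepsilon>0$ and $\gamma$ such that 3-SAT on $\nu$ variables, each occurring in at most $\gamma$ clauses, cannot be decided in time $O(2^{\varepsilon\nu})$.

All the lower bounds start from the fact that branches obeying the rule $f$ can present a hub with messages spanning the whole space.

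**Lemma 2.** *Let $f$ be non-constant. Given an oracle for $\mathrm{Marg}(f,\mu)$, one can evaluate $Z_t$ at arbitrary vectors $m_1,\dots,m_d\in\mathbb Q^{t+1}$, including vectors with negative entries. The time is polynomial in the length of these data in regimes (a) and (b), and polynomial in this length and $2^t$ in regime (c). The oracle is used only on instances of the kind described at the end of Theorem 1.*

The proof is in Appendix A. It also shows that an identity (5) valid for all messages occurring on trees is valid for all vectors.

## IV. COUNTING RULES WITH $K=2$ STATES

### A. Rules with finitely many kinks

Let $\mu=0$, and consider a node with $d$ incoming messages. Let $n_1<\dots<n_\kappa$ be the kinks below $d$, and put $n_0=0$ and $n_{\kappa+1}=d$. For $0\le a\le\kappa$, let $q_a$ be the common value of $r_j$ on $n_a<j\le n_{a+1}$.

Order the pairs $(\tau,k)$ lexicographically. A *pinning* is a list $\pi_1<\dots<\pi_\kappa$ of pairs $\pi_a=(t_a,k_a)$ with $0\le t_a\le t$ and distinct $k_a$. Put $\pi_0=-\infty$ and $\pi_{\kappa+1}=+\infty$. For each unpinned neighbor $k$, define the dynamic variables

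$$
\theta_a^k=\sum_{\tau:\ \pi_a<(\tau,k)<\pi_{a+1}}q_a^{\,t-\tau}\,m_k(\tau),\qquad 0\le a\le\kappa.
\tag{6}
$$

**Proposition 3.** *For $\mu=0$,*

$$
Z_t=f(0)^t\sum_{\pi}\ \prod_{a=1}^{\kappa}q_{a-1}^{\,t-t_a}m_{k_a}(t_a)\ 
\Big[\prod_{a=0}^{\kappa-1}z_a^{\,n_{a+1}-n_a-1}\Big]
\prod_{k\ \mathrm{unpinned}}\Big(\theta_\kappa^k+\sum_{a=0}^{\kappa-1}z_a\theta_a^k\Big),
\tag{7}
$$

*where the square brackets extract a coefficient. If every node has a rule with at most $\kappa$ kinks, all marginals can be computed in $[N(T+1)]^{O(\kappa+1)}$ operations, even when the rules differ between nodes. Moreover,*

$$
\mathcal R(d,t)\le[d(d+1)(t+1)]^{\kappa(d)}.
$$

Equations (2), (6) and (7) are closed DMP equations, derived in Appendix B. The pinning records when the count of infected neighbors reaches each kink, and which neighbor brings it there. Between these events the neighbors act independently.

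For $\kappa=0$, Eq. (7) is the usual factorization of the SI model. The zero-temperature RFIM with uniform couplings has at most two kinks, and simpler equations are known for it [1,5,6]. Our derivation is related to dynamic programs for a fixed number of order statistics [19].

### B. Rules with many kinks

The growth of the exponent with the number of kinks is unavoidable, wherever the kinks lie and however weak they are.

**Proposition 4.** *Let $\mu=0$, $\ell\ge1$ and $\kappa(n_*)\ge3\ell$.*

*(i) With an oracle for $\mathrm{Marg}(f,0)$, the matchings with $\ell$ edges in a graph on $\nu$ vertices can be counted in time polynomial in $\nu$ and $n_*$.*

*(ii) For $d\ge n_*$ and $t\ge t_0(d)$,*

$$
\mathcal R(d,t)\ge\binom{\lfloor(d-n_*)/2\rfloor}{\ell}.
\tag{8}
$$

*Here $t_0$ is a polynomial depending on $f$. It can be taken linear if $f$ has finitely many kinks.*

The proof is in Appendix C. Modulo a suitable prime $p$, waiting $p-1$ steps has the same weight as not waiting, so a time step can be inverted. This allows us to form commutators of infection events. They vanish away from kinks, and at a kink they select an edge of the graph.

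Theorem 1(a) follows. If there are infinitely many kinks, $n_*$ is a computable function of $\ell$. A polynomial algorithm for the marginals would then count $\ell$-matchings in time $h(\ell)\nu^{O(1)}$, contrary to result 2. If $\kappa(d)\ge d^\delta$ for large $d$, we may take $\ell=\nu/2$ with polynomial $n_*$ and count perfect matchings.

Part (ii) needs no complexity assumption. For a fixed rule with $\kappa\ge3$ kinks in total, and $t=Cd$ with $C$ a large enough integer, Propositions 3 and 4 give

$$
c_f\,d^{\lfloor\kappa/3\rfloor}\le\mathcal R(d,t)\le C_f\,d^{3\kappa}
$$

for large $d$, with positive constants $c_f,C_f$. The number of kinks thus determines the optimal exponent up to a constant factor.

As an application, consider the RFIM with uniform coupling $J>0$ and parallel heat-bath updates at inverse temperature $0<\beta<\infty$, with downward flips forbidden. Its rule is $f(n)=1/(1+ca^n)$ with $a=e^{4\beta J}$. The local fields can be chosen so that $c$ is the same at every site. Since $\log f$ is strictly concave, every $n\ge1$ is a kink. For rational $a$ and $c$, exact marginals on trees are therefore #P-hard.

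Permanents are known to describe order statistics of non-identical variables [18]. The additional difficulty here is that a single prescribed function $f$ must be used at every time step.

## V. COUNTING RULES WITH $K=3$ STATES

### A. The SIR model with a general rule

For $f(n)=f(0)q^n$, the kernel (4) factorizes:

$$
Z_t=f(0)^t\prod_{k=1}^d\ \sum_{\tau=0}^t m_k(\tau)\,\mathbb E\,q^{\min(\eta_k,\,t-\tau)}.
\tag{9}
$$

This is the known solution [1,4], and it gives $\mathcal R=1$. With recovery, a single kink is enough to destroy it, because the count of infected neighbors can cross the same kink many times.

**Proposition 5.** *Let $\mu>0$, and suppose that $f$ is not geometric. There is an integer $\rho\ge2$ with the following properties.*

*(i) The permanent of a $0$–$1$ matrix of order $\nu$ can be obtained in polynomial time from one evaluation of $Z_t$ at rational vectors, with $d=\rho\nu$ and $t=O(\nu^2\log\nu)$.*

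*(ii) For large $d$ and $t\ge Cd^2\log d$, where $C$ depends on $f$ and $\mu$,*

$$
\mathcal R(d,t)\ge\binom{\nu}{\lfloor\nu/2\rfloor},\qquad\nu=\lfloor d/\rho\rfloor.
\tag{10}
$$

The proof is in Appendix D. Together with (9) and Lemma 2, part (i) proves Theorem 1(b). By part (ii), at these horizons an exact update consists of either one product or exponentially many.

The threshold model of [7] is solvable by DMP, as noted in [1]. There a node counts the neighbors that have *ever* transmitted to it, and this count cannot decrease. Proposition 5 shows that the distinction between cumulative and simultaneous exposure changes the computational complexity.

### B. One-step infectiousness without single-neighbor transmission

Suppose that $\mu=1$ and $f(1)=1$. Each new infection then requires two neighbors infected at the preceding step, so on a tree the process stops after logarithmically many steps. This enlarges the solvable class.

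**Proposition 6.** *Let $\mu=1$ and $f(1)=1$. All $P_S^i(t)$ are constant for $t\ge\lfloor\log_2N\rfloor$, and they can be computed in $N^{O(\log N)}$ operations. If $f$ obeys a linear recurrence of degree $h$, then $N^{\log_2h+O(1)}$ operations suffice. If $f$ obeys no linear recurrence, ETH excludes a polynomial algorithm.*

The proof is in Appendix E. It gives Theorem 1(c) and completes the classification.

## VI. CONCLUSION

For the models (1), unidirectionality makes the cavity equations polynomial in time at any fixed degree, while the infection rule decides what happens at a hub. Without recovery, the relevant quantity is the number of kinks. With recovery, and outside regime (c), any departure from independent transmission makes exact marginals #P-hard.

The obstruction belongs to the single-instance setting emphasized in [1]. If all incoming messages are the same probability distribution, the numbers of susceptible and infected neighbors form a Markov chain with $O(d^2)$ states. The update is then polynomial for every rule. Equations that use one averaged message cannot reveal the difficulty.

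Our lower bounds concern exact values in the worst case. Simulation still gives inverse-polynomial additive accuracy, and truncated schemes such as [11] may be accurate on typical networks. The hard instances use random initial states with node-dependent probabilities. We have not classified deterministic seed sets, non-monotone rules, or models with several neighbor-dependent transitions.

## Appendix A: Realization of arbitrary messages

We prove Lemma 2. Fix $t\ge1$, and let $\Theta\ge1$ be the least $n$ with $f(n)<f(0)$.

**Timers.** A *timer* is a rooted tree whose nodes are initially infected with probability $1/2$. We require that, when the parent of its root is held in $S$, the root be in state $I$ with probability $\phi(u)>0$ at every time $u<t$. Timers are needed only if $\Theta\ge2$, and they then exist in every regime.

- If $\mu<1$, a single node is a timer, since it can remain infected from time zero.
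- If $\mu=1$ and $f(1)<1$, then $0<f(0)=f(1)<1$. A single node is again a timer, since it can become infected spontaneously at any time.
- In regime (c), take a complete $\Theta$-ary tree of depth $t$. With positive probability, exactly the nodes at depth $u$ are infected initially, and the infection then climbs one full level per step.

**Branches.** A branch consists of a path $v_0,\dots,v_{t-1}$, with $v_0$ adjacent to the hub and $\Theta-1$ timers attached to each $v_a$. All its nodes have degree at most $\Theta+1$. Its size is $O(t)$ in regimes (a) and (b), and $2^{O(t)}$ in regime (c). The timers generalize the infected leaves used to lower thresholds in, for example, [13].

Let $s$ be the least index of an initially infected path node, with $s=t$ if there is none. An infected node evolves independently of its neighbors, so $v_s$ screens off the rest of the path. Conditional on $s$, the message to the hub is thus a fixed vector $b_s\in\mathbb Q^{t+1}$. Since degrees are bounded, Eqs. (2)–(4) give $b_s$ in time polynomial in the size of the branch.

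**Property 1.** *The vectors $b_0,\dots,b_t$ form a basis.*

Let $S_a^s(u)$ be the probability, conditional on $s$, that $v_a$ is susceptible at time $u$ when its neighbor toward the hub is held in $S$. Fix $s<t$, and put $g_a(u)=S_a^t(u)-S_a^s(u)$ for $a\le s$. We claim that

$$
g_a(u)=0\quad(u<s-a),\qquad g_a(s-a)>0.
\tag{A1}
$$

For $a=s$ this holds because $g_s(0)=1$. Suppose that it holds for $a+1$. The survival probability of $v_a$ at time $u$ involves that of $v_{a+1}$ only up to time $u-1$. This gives the first assertion.

Now let $u=s-a$. The two messages from $v_{a+1}$ at horizon $u$ differ by a transfer of mass $g_{a+1}(u-1)$ from $\tau=u$ to $\tau=u-1$. When $\tau=u$, node $v_a$ sees fewer than $\Theta$ infected neighbors at each earlier time, and survives with probability $f(0)^u$. When $\tau=u-1$, the last factor changes to $f(\Theta)$ precisely if all the timers of $v_a$ are infected at time $u-1$. Hence

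$$
g_a(u)=g_{a+1}(u-1)\,f(0)^{u-1}\,[f(0)-f(\Theta)]\,\phi(u-1)^{\Theta-1}>0,
$$

where the last factor is absent if $\Theta=1$. This proves (A1).

Taking $a=0$, we see that $b_s-b_t$ vanishes at coordinates $\tau<s$ and is positive at $\tau=s$. These $t$ differences are therefore independent. Each has coordinate sum zero, whereas $b_t$ has sum one. Property 1 follows.

Every $b_s$ is the message of an actual branch. By multilinearity, an identity (5) that holds on all trees thus holds for all vectors.

**Signed messages.** Given positive integers $w_0,\dots,w_t$, choose

$$
P_I^{v_s}(0)=\frac{w_s}{w_s+\dots+w_t},\qquad 0\le s<t.
$$

The branch then sends the message $\sum_sw_sb_s/\sum_sw_s$. Attach $d$ such branches to an initially susceptible hub. One oracle call gives, for positive integer vectors $w_1,\dots,w_d$, the value

$$
Y(w_1,\dots,w_d)=\Omega\,Z_t\Big(\sum_sw_{1s}b_s,\dots,\sum_sw_{ds}b_s\Big).
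$$

Here $\Omega$ is a common denominator of the probabilities $Z_t(b_{s_1},\dots,b_{s_d})$. By (3) and (4), it can be taken to be a product of powers of the denominators of $\mu$, of $f(0),\dots,f(d)$, and of the $b_s$. Its length is polynomial in $d$ and the branch size. The form $Y$ is multilinear, with integer coefficients in $[0,\Omega]$.

Given arbitrary rational vectors $m_k$, expand them in the basis $b_s$ and clear denominators. It remains to evaluate $Y$ at integer vectors of arbitrary sign, where

$$
|Y|\le Y_{\max}=\Omega\prod_k\|w_k\|_1.
$$

We remove the signs by modular arithmetic, as in [15]. For a prime $p$, replace each coordinate by its representative in $\{1,\dots,p\}$. One oracle call gives $Y\bmod p$. The first $\lceil\log_2(2Y_{\max}+1)\rceil$ primes determine $Y$ by the Chinese remainder theorem. These primes are polynomially bounded in $\log Y_{\max}$, so the initial probabilities can be written in unary within the stated time. ∎

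## Appendix B: Derivation of the DMP equations for rules with finitely many kinks

We prove Proposition 3. Let $\tau_{(1)}\le\dots\le\tau_{(d)}$ be the ordered infection times. We have $f(n)=f(0)\prod_{j\le n}r_j$. For $\mu=0$, at least $j$ neighbors are infected at exactly $t-\tau_{(j)}$ of the times $0,\dots,t-1$. Therefore

$$
W_t(\tau)=f(0)^t\prod_{j=1}^dr_j^{\,t-\tau_{(j)}}.
\tag{B1}
$$

Rank the distinct pairs $(\tau_k,k)$ lexicographically, and partition the sum (3) according to the pairs $\pi_1,\dots,\pi_\kappa$ of ranks $n_1,\dots,n_\kappa$. A pinning has these ranks exactly when $n_{a+1}-n_a-1$ unpinned pairs lie between $\pi_a$ and $\pi_{a+1}$ for each $0\le a<\kappa$. The coefficient extraction in (7) imposes this condition. By (B1), an unpinned pair in interval $a$ has weight $q_a^{t-\tau}$, and $\pi_a$ has weight $q_{a-1}^{t-t_a}$. This proves (7).

There are at most $[d(t+1)]^\kappa$ pinnings. For each, the product in (7) has at most $(d+1)^\kappa$ coefficients and can be expanded one factor at a time. This gives the operation count.

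By interpolation, the required coefficient is a fixed linear combination of the values of the product at $z\in\{0,\dots,d\}^\kappa$. Each value, multiplied by the pinned factors, is one term of the form (5). This gives the bound on $\mathcal R$. ∎

## Appendix C: Lower bounds for two-state models

We prove Proposition 4. Commuting nilpotent variables are a standard device for counting matchings. The use of commutators to build products follows the idea of Barrington and of Ben-Or and Cleve [20].

**Operator form.** Consider the vector space with basis $|B\rangle$, where $B\subseteq\{1,\dots,d\}$ and $f(|B|)>0$. Put $|B\rangle=0$ when $f(|B|)=0$. Define

$$
\xi_k|B\rangle=\begin{cases}|B\cup\{k\}\rangle,&k\notin B,\\0,&k\in B,\end{cases}
\qquad F|B\rangle=f(|B|)\,|B\rangle.
$$

The $\xi_k$ commute and square to zero, and $F$ is invertible. For $\mu=0$, Eq. (3) reads

$$
Z_t=\Lambda\big(FU_{t-1}\cdots FU_0|\emptyset\rangle\big),
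\tag{C1}
$$

where

$$
U_s=\prod_k\big(1+m_k(s)\xi_k\big),\qquad \Lambda|B\rangle=\prod_{k\notin B}m_k(t)
$$

on basis vectors. Indeed, choosing $\xi_k$ in $U_s$ means $\tau_k=s$, and never choosing it means $\tau_k=t$.

A *word* is a product of letters $F$, $F^{-1}$ and $1\pm\xi_k$. An odd prime is *admissible* if it divides no numerator or denominator of a nonzero value among $f(0),\dots,f(d)$.

**Property 2.** *Modulo an admissible prime $p$, a word with $\lambda$ letters equals a product $FU_{t-1}\cdots FU_0$ with $t\le\lambda(p-1)$ and all $m_k(s)\in\{0,\pm1\}$.*

Fermat's little theorem gives $F^{p-1}\equiv1$. Replace $F^{-1}$ by $F^{p-2}$, and replace $1\pm\xi_k$ by $F^{p-1}(1\pm\xi_k)$. The result has the stated form, with $U_s=1$ at all the added steps.

**Commutators.** Suppose that each of $X$ and $Y$ is a nonempty product of $\xi$'s times a function of $|B|$. Any product containing $X$ twice or $Y$ twice vanishes. Hence

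$$
(1+X)(1+Y)(1-X)(1-Y)=1+[X,Y].
\tag{C2}
$$

The commutator has the same form as $X$ and $Y$, and changing the sign of $X$ gives $1-[X,Y]$.

For $\alpha\in\{1,2\}$, put $X_u=F^\alpha\xi_uF^{-\alpha}$. The operators $1\pm X_u$ are words. For distinct $u,v,w$, let $C_{uvw}=[[X_u,\xi_v],\xi_w]$. On a basis vector with $|B|=n-1$, these operators act as

$$
\begin{aligned}
X_u&=r_n^\alpha\,\xi_u,\\
[X_u,\xi_v]&=(r_{n+1}^\alpha-r_n^\alpha)\,\xi_u\xi_v,\\
C_{uvw}&=(r_{n+2}^\alpha-2r_{n+1}^\alpha+r_n^\alpha)\,\xi_u\xi_v\xi_w.
\end{aligned}
\tag{C3}
$$

Two applications of (C2) show that $1+C_{uvw}$ is a word of bounded length.

**Property 3.** *If $n$ is a kink, the last coefficient in (C3) is nonzero for some $\alpha\in\{1,2\}$.*

If it vanishes for $\alpha=1$, then $r_n,r_{n+1},r_{n+2}$ form an arithmetic progression. The coefficient for $\alpha=2$ is then $2(r_{n+1}-r_n)^2\ne0$.

**Counting matchings.** Let $j_1,\dots,j_\ell$ be the first, fourth, ..., $(3\ell-2)$-th kinks. Then $j_{a+1}\ge j_a+3$, and $j_\ell+2$ is at most the $3\ell$-th kink. Every kink $n$ has $f(n)>0$. Consequently $j_\ell+2<n_*$ and $f(j_\ell+2)>0$. At each $j_a$, choose $\alpha$ by Property 3, and call the nonzero coefficient $\Delta_a$.

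Let $H$ be a graph on $\nu$ vertices, with its edges oriented arbitrarily. The hub has three kinds of neighbors:

- one for each vertex of $H$;
- $\ell$ tags $w_1,\dots,w_\ell$;
- groups of fillers $E_1,\dots,E_\ell$, with $|E_1|=j_1-1$ and $|E_a|=j_a-j_{a-1}-3$ for $a>1$.

Thus $d\le\nu+n_*$. In $\Lambda$, take $m_k(t)=1$ for vertices of $H$, and $m_k(t)=0$ for tags and fillers. Consider the word

$$
V=V_\ell\cdots V_1,\qquad V_a=\prod_{uv\in E(H)}(1+C_{uvw_a})\prod_{x\in E_a}(1+\xi_x).
$$

In the expansion of $\Lambda(V|\emptyset\rangle)$, a nonzero term must use every filler and every tag exactly once. It therefore selects one edge at each stage $a$. The selected edges are disjoint because $\xi_u^2=0$. Just before the selection at stage $a$, the set $B$ has $j_a-1$ elements, so that selection has weight $\Delta_a$. Hence

$$
\Lambda(V|\emptyset\rangle)=\ell!\,\Delta_1\cdots\Delta_\ell\;M_\ell(H),
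\tag{C4}
$$

where $M_\ell(H)$ is the number of matchings with $\ell$ edges.

Let $p$ be an admissible prime dividing neither $\ell!$ nor the numerator of any $\Delta_a$. By (C1), (C4) and Property 2, one evaluation of $Z_t$ gives $M_\ell(H)\bmod p$.

The excluded primes divide an integer whose length is polynomial in $\nu+n_*$. The first $\nu^2+1$ remaining primes are therefore polynomially bounded, as are the corresponding horizons $t$. These primes determine $M_\ell(H)\le2^{\nu^2}$. Lemma 2 completes the proof of (i).

**Number of products.** The rank $\mathcal R$ is non-decreasing in $d$, because an extra neighbor can be given the unit mass at $\tau=t$. It is non-decreasing in $t$, because shifting all times by one multiplies $Z_t$ by $f(0)$. Both statements hold for every $\mu$.

Let $H$ consist of $h=\lfloor(d-n_*)/2\rfloor$ disjoint edges $u_iv_i$. Fix the messages constructed above for the least usable prime $p$. For $\ell$-subsets $B,B'$ of $\{1,\dots,h\}$, replace the message of $u_i$ by the unit mass at $t$ whenever $i\notin B$. Do the same for $v_i$ whenever $i\notin B'$.

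Each replacement sets the corresponding $\xi$ to zero in $V$, so only the edges indexed by $B\cap B'$ remain. By (C4), the matrix of values of $Z_t$, indexed by $(B,B')$, is a nonzero multiple of the identity modulo $p$. Its determinant is thus a nonzero rational number. Each term in (5) contributes a matrix of rank at most one, which proves (8).

If $f$ has finitely many kinks, then $\ell$ is bounded and the values of $f$ involve only finitely many primes. We can then use one prime for all $d$. The word has $O(d)$ letters, so $t=O(d)$. ∎

## Appendix D: Lower bounds for the SIR model

We prove Proposition 5. The neighbors will be infected in widely separated bursts, each of which plays the role of a matrix column.

**One burst.** Put $\bar f=f/f(0)$, so that $0\le\bar f\le1$. Define

$$
\Phi(n)=\mathbb E\prod_{s\ge0}\bar f\big(\#\{k\le n:\eta_k>s\}\big).
$$

Then $\Phi(0)=1$, and conditioning on the first step gives

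$$
\Phi(n)=\bar f(n)\sum_{j=0}^n\binom nj(1-\mu)^j\mu^{n-j}\,\Phi(j).
\tag{D1}
$$

Since $\bar f(n)(1-\mu)^n<1$ for $n\ge1$, this recursion determines $\Phi(n)$ and shows that it is rational.

Let $Q=\Phi(1)$. Define a linear functional on polynomials by $\mathcal L(x^n)=\Phi(n)$, and put $c_n=\mathcal L\big((x-Q)^n\big)$. Then $c_0=1$ and $c_1=0$.

**Property 4.** *Some $c_n$ with $n\ge2$ is nonzero.*

Otherwise $\Phi(n)=Q^n$ for all $n$, and (D1) gives

$$
\bar f(n)=\Big(\frac{Q}{\mu+(1-\mu)Q}\Big)^n.
$$

This contradicts the assumption that $f$ is not geometric.

Let $\rho\ge2$ be the least such $n$, and put $c=c_\rho$. In particular, $c_{\rho-1}=0$.

**Separated bursts.** Let $t=\nu L$, and suppose that each $\tau_k$ belongs to $\{0,L,\dots,\nu L\}$. For $0\le b<\nu$, let $j_b$ be the number of neighbors with $\tau_k=bL$.

If all $\eta_k\le L$, the bursts do not overlap and all end by time $t$. On this event, the product in (4), divided by $f(0)^t$, equals the product of the independent single-burst variables whose means are $\Phi(j_b)$. Both random products always lie in $[0,1]$. Therefore

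$$
\Big|f(0)^{-t}W_t(\tau)-\prod_b\Phi(j_b)\Big|\le d(1-\mu)^L.
$$

Associate with a message supported on these times the affine form

$$
\psi_k(x)=m_k(t)+\sum_{b=0}^{\nu-1}m_k(bL)\,x_b.
$$

Every rational affine form arises in this way. Let $\mathcal L^{\otimes\nu}$ apply $\mathcal L$ to each variable. Summing the preceding estimate over $\tau$ gives

$$
\Big|f(0)^{-t}Z_t-\mathcal L^{\otimes\nu}\Big(\prod_k\psi_k\Big)\Big|\le d(1-\mu)^L\prod_k\|m_k\|_1.
\tag{D2}
$$

**The permanent.** The next step is analogous to Wick's formula for Gaussian moments. Let $A$ be a $0$–$1$ matrix of order $\nu\ge2$, and put $y_b=x_b-Q$. For each row $k$, use one neighbor with form $\sum_bA_{kb}y_b$. For each column $b$, use $\rho-1$ neighbors with form $y_b$. Thus $d=\rho\nu$, and

$$
\mathcal L^{\otimes\nu}\Big(\prod_k\psi_k\Big)=\sum_{\sigma}\ \prod_kA_{k\sigma(k)}\prod_bc_{\rho-1+|\sigma^{-1}(b)|}=c^\nu\operatorname{per}A.
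\tag{D3}
$$

The sum runs over all maps $\sigma$ from rows to columns. A map that misses a column has a factor $c_{\rho-1}=0$, so only bijections contribute.

Each message has norm at most $2\nu$. We can therefore choose $L=O(\nu\log\nu)$ such that

$$
d(1-\mu)^L(2\nu)^d\le|c|^\nu\,2^{-\nu-1}.
$$

By (D2), rounding $c^{-\nu}f(0)^{-t}Z_t$ to the nearest integer gives $\operatorname{per}A$. This proves (i).

**Number of products.** Let $B$ and $B'$ be sets of $\lfloor\nu/2\rfloor$ columns. Give the first $\lfloor\nu/2\rfloor$ row neighbors the forms $y_b$ with $b\in B$. Give the remaining row neighbors the forms $y_b$ with $b\notin B'$. The permanent is one if $B=B'$ and zero otherwise.

The matrix of values $c^{-\nu}f(0)^{-t}Z_t$, indexed by $(B,B')$, thus differs from the identity by at most $2^{-\nu-1}$ in each entry. Its order is $\binom{\nu}{\lfloor\nu/2\rfloor}\le2^\nu$, so it is strictly diagonally dominant and invertible. Each term in (5) again contributes rank at most one. Monotonicity of $\mathcal R$ in $d$ and $t$ gives (10). ∎

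## Appendix E: The regime $\mu=1$, $f(1)=1$

We prove Proposition 6. In this regime $\Phi=f$. With $\mathcal L(x^n)=f(n)$, Eq. (3) becomes the exact identity

$$
Z_t=\mathcal L^{\otimes t}\Big[\prod_{k=1}^d\Big(m_k(t)+\sum_{s=0}^{t-1}m_k(s)x_s\Big)\Big].
\tag{E1}
$$

**Algorithms.** A node infected at time $u\ge1$ has at least two neighbors infected at time $u-1$. Those infections were produced in disjoint branches while the node was still susceptible. By induction, an infection at time $u$ requires at least $2^u$ initially infected nodes. The same holds in every cavity dynamics. Only horizons $t\le\log_2N$ are therefore needed.

The product in (E1) has at most $(d+1)^t$ monomials, which gives the quasi-polynomial bound. If $f$ obeys a recurrence $\chi$ of degree $h$, then $\mathcal L$ vanishes on all multiples of $\chi$. We may expand the product modulo $\chi(x_0),\dots,\chi(x_{t-1})$, retaining only $h^t\le N^{\log_2h}$ coefficients. This gives the polynomial bound.

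**Lower bound.** Suppose now that $f$ obeys no linear recurrence.

**Property 5.** *For all integers $h\ge1$ and $J\ge0$, there is a polynomial $\Pi\in\mathbb Q[x]$ such that*

$$
\mathcal L(\Pi P)=\sum_{a=0}^{h-1}P(a)\qquad\text{whenever }\deg P\le J.
\tag{E2}
$$

It suffices to show that the map $\Pi\mapsto\big(\mathcal L(\Pi x^j)\big)_{j=0}^J$ is onto $\mathbb Q^{J+1}$. If it were not, some nonzero $\chi$ of degree at most $J$ would satisfy $\mathcal L(\Pi\chi)=0$ for all $\Pi$. Taking $\Pi=x^n$ would give a linear recurrence.

Take a 3-SAT formula on $\nu$ variables, each occurring in at most $\gamma$ clauses. Fix an integer $b$, and put $h=2^b$. Divide the variables into $t=\lceil\nu/b\rceil$ blocks of size $b$, padding the last block with unused variables. Encode the assignment to block $s$ by $x_s\in\{0,\dots,h-1\}$.

A clause involves blocks $s_1,\dots,s_j$ with $j\le3$. For every tuple of block values $(a_1,\dots,a_j)$ that violates it, form the factor

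$$
\Big(\sum_{i=1}^jh^{i-1}(x_{s_i}-a_i)\Big)^2.
$$

By uniqueness of base-$h$ expansions, this factor vanishes on the grid $\{0,\dots,h-1\}^t$ exactly when those blocks take the values $a_i$. The product $P$ of all these factors is nonnegative on the grid, and it is positive exactly at the satisfying assignments. Its degree in each variable is at most $J=2b\gamma h^3$.

Choose $\Pi$ by Property 5. It depends on $f$, $b$ and $\gamma$, but not on the formula. Applying (E2) in each variable gives

$$
\mathcal L^{\otimes t}\Big[P(x)\prod_s\Pi(x_s)\Big]=\sum_{x\in\{0,\dots,h-1\}^t}P(x).
\tag{E3}
$$

This number is positive if and only if the formula is satisfiable.

Let $\mathbb Q(\zeta)$ be a splitting field of $\Pi$. Over this field, the polynomial on the left of (E3) is a known constant times a product of $O_b(\nu)$ affine forms. Write the roots of $\Pi$ as rational polynomials in $\zeta$, and replace $\zeta$ by an indeterminate $z$. The left side becomes a rational polynomial in $z$ of degree $O_b(\nu)$. By (E1), its values at $z=0,1,2,\dots$ are, up to that constant, evaluations of $Z_t$ at rational vectors. Interpolation, followed by reduction modulo the minimal polynomial of $\zeta$, gives (E3).

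Suppose that $\mathrm{Marg}(f,1)$ had a polynomial algorithm. Lemma 2 would then decide satisfiability in time $O_b(\nu^C2^{C\nu/b})$, with $C$ independent of $b$. Choosing $b>C/\varepsilon$ contradicts result 3 of Sec. III. ∎
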